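\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Pois}{Pois}

\title{A short proof of a counterexample on the maximum probability of ultra log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Aravinda (2025) showed that a Poisson random variable with parameter $\frac32\le\lambda\le2$, conditioned to be at most $N\ge5$, gives an ultra log-concave $X$ with $\EE[X]>1$ and
$$\max_n\PP\{X=n\}<\max_n\PP\{Z=n\},\qquad Z\sim\Pois(\EE[X]).$$
We give a short proof, for the whole range of $\lambda$ and $N$, based on the law of total expectation. With other choices of $\lambda$ and $N$, the same argument gives such an example for every positive non-integral mean.
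\end{abstract}

\section{Introduction}

Let $X$ take values in $\{0,1,2,\dots\}$ and have mass function $p$. One calls $X$ \textit{ultra log-concave} when its support is an interval of integers and
$$n\,p(n)^2\ge(n+1)\,p(n-1)\,p(n+1)\qquad\text{for all }n\ge1,$$
that is, when the sequence $n!\,p(n)$ is log-concave. This class appears in Pemantle's study of negative dependence \cite{Pem}. It contains the Poisson and Bernoulli laws and is stable under independent sums \cite{L}. Among its members with a given mean, the Poisson law is often extremal, for instance for Shannon entropy \cite{J} and for exponential moments \cite{AMM}.

Jakimiuk, Murawski, Nayar and S{\l}obodianiuk obtained a result of this kind for the maximum probability (see \cite[Theorem 2]{JMNS}).

\begin{theorem}\label{thm:JMNS}
Let $X$ be ultra log-concave and let $Z\sim\Pois(\EE[X])$. When $\EE[X]$ is an integer,
\begin{equation}\label{eq:JMNS}
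\max_n\PP\{X=n\}\ge\max_n\PP\{Z=n\}.
\end{equation}
\end{theorem}

Aravinda \cite[Example 2.1]{A} proved that integrality cannot be weakened to $\EE[X]\ge1$: inequality \eqref{eq:JMNS} fails for $\Pois(\lambda)$ conditioned on $\{0,\dots,N\}$ whenever $\frac32\le\lambda\le2$ and $N\ge5$. The purpose of this note is to give a simpler proof of that result, which is Theorem \ref{thm:main} below. The argument also produces a counterexample with any prescribed positive non-integral mean (Proposition \ref{prop:all}). Neither proof depends on the cited results.

\begin{remark}
The proof in \cite{A} passes to a two-parameter inequality for partial sums of the exponential series. Its two factors are estimated separately, one of them through a geometric bound on the tail. This leaves an auxiliary function of $(\lambda,N)$, which is shown to increase in $N$ and then to be positive at $N=5$.

We keep from \cite{A} the example, the computation of its mode and mean, and the use of $1+x\le e^x$. The difference is that we bound the \emph{mass} lost in the truncation directly by the \emph{mean} lost, using the first-moment argument behind Markov's inequality. The comparison then involves only the loss of mean $\delta>0$, and it reduces to
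$$\Big(1+\frac{3\delta}{4}\Big)\Big(1+\frac{\delta}{4}\Big)<e^{\delta}.$$
The series estimates and the auxiliary function are no longer needed.
\end{remark}

These results can be read in terms of the min-entropy $H_\infty(X)=-\log\max_np(n)$. By Theorem \ref{thm:JMNS} and Proposition \ref{prop:all}, the Poisson law maximizes $H_\infty$ among ultra log-concave laws of mean $\mu>0$ exactly when $\mu$ is an integer. For R\'enyi entropies of order $0<\alpha\le1$, it is a maximizer at every mean \cite{MM2}.

\section{The counterexample: truncated Poisson distributions}

For an integer $N\ge1$ and $0<\lambda<N+1$, let $Y\sim\Pois(\lambda)$, and let $X$ have the law of $Y$ given $Y\le N$:
$$p(n)=\PP\{X=n\}=\frac{1}{a}\,\frac{e^{-\lambda}\lambda^n}{n!},\quad 0\le n\le N,\qquad\text{where }a=\PP\{Y\le N\}.$$
Since $n!\,p(n)$ is a geometric progression on $\{0,\dots,N\}$, the variable $X$ is ultra log-concave. In \cite{A} it is called \textit{ultra log-affine} with parameter $\lambda$. Laws of this type occur as extremal cases in the discrete localization method of \cite{MM1} and in the proof of Theorem \ref{thm:JMNS}. Throughout, we write
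$$\mu=\EE[X],\qquad \delta=\lambda-\mu,\qquad Z\sim\Pois(\mu).$$

\begin{theorem}[Aravinda]\label{thm:main}
If $N\ge5$ and $\frac32\le\lambda\le2$, then $1<\EE[X]<2$ and
\begin{equation}\label{eq:main}
\max_n\PP\{X=n\}<\max_n\PP\{Z=n\}.
\end{equation}
\end{theorem}

\begin{proof}
The relations $n\,p(n)=\lambda\,p(n-1)$ for $1\le n\le N$, and their sum, give
$$p(0)\le p(1)\ge p(2)\ge\dots\ge p(N)\qquad\text{and}\qquad\mu=\lambda\,(1-p(N)).$$
In particular $p(4)\le\frac14$, so $p(N)\le p(5)\le\frac25\,p(4)\le\frac1{10}$. Hence $\frac43<\frac{9}{10}\lambda\le\mu<\lambda\le2$.

On the event $\{Y\le N\}$ the conditional mean of $Y$ is $\mu$, and off this event $Y\ge N+1$. Therefore $\lambda=\EE[Y]\ge a\mu+(1-a)(N+1)$, which rearranges to
\begin{equation}\label{eq:mass}
\frac1a\le\frac{N+1-\mu}{N+1-\lambda}=1+\frac{\delta}{N+1-\lambda}.
\end{equation}
Since $\delta>0$, $\mu>\frac43$ and $N+1-\lambda\ge4$, we conclude that
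$$\frac{\max_n\PP\{X=n\}}{\PP\{Z=1\}}
=\frac{\lambda e^{-\lambda}}{a\,\mu e^{-\mu}}
=e^{-\delta}\Big(1+\frac\delta\mu\Big)\frac1a
\le e^{-\delta}\Big(1+\frac{3\delta}4\Big)\Big(1+\frac\delta4\Big)<1,$$
where the last step applies $1+x<e^x$, $x>0$, to each bracket.
\end{proof}

\subsection{Arbitrary Non-integral Means}

The derivation of \eqref{eq:mass} used only $\lambda<N+1$, so we can also apply it when the mode is different from $1$.

\begin{proposition}\label{prop:all}
Let $m>0$ be a non-integer and put $k=\lfloor m\rfloor$. For every sufficiently large $N$ there is $\lambda\in(m,k+1)$ for which $\EE[X]=m$ and \eqref{eq:main} holds.
\end{proposition}

\begin{proof}
Take $N>k$. The mean $\mu=\lambda(1-p(N))$ is continuous in $\lambda$ and smaller than $\lambda$, and for fixed $\lambda$ it tends to $\lambda$ as $N\to\infty$. For large $N$ it is thus below $m$ at $\lambda=m$ and above $m$ at $\lambda=k+1$, so it equals $m$ at some $\lambda\in(m,k+1)$.

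For this $\lambda$, the relations $n\,p(n)=\lambda\,p(n-1)$ show that $X$ has mode $k$. By \eqref{eq:mass} and $N+1-\lambda>N-k$,
$$\frac{\max_n\PP\{X=n\}}{\PP\{Z=k\}}
=e^{-\delta}\Big(1+\frac\delta m\Big)^k\frac1a
\le\exp\left(\delta\Big(\frac km+\frac1{N-k}-1\Big)\right).$$
As $\delta>0$ and $k<m$, the right-hand side is less than $1$ for all large $N$.
\end{proof}

\end{document}
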